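\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar{\epsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Linear Solves versus Factorizations for Uniformly Convex\\ and Weakly Smooth Integral Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex integral functional over a subspace by methods that solve $N$ weighted linear problems with at most $k$ different operators. Pointwise computations are not counted. The integrand is uniformly convex of degree $p\in[2,\infty]$ and weakly smooth of degree $q\in[1,2]$, where $p>q$, and it is quadratic at large scales. We construct a reweighted splitting method with error $O(N^{-r_k})$ for an explicit exponent $r_k$, uniformly in $k$ and in the discretization. For scalar integrands whose convexity and smoothness constants leave a fixed margin, we prove a matching lower bound for all deterministic methods that access the subspace only through linear solves. If $p>2$ and $q<2$, every additional operator improves the exponent, and about $\log\log N$ operators are necessary and sufficient for the best rate. For $p=\infty$ and $q=1$ we have $r_k=2-2^{1-k}$. In that case the upper bound extends to arbitrary convex integrands, with approximate feasibility, provided that pointwise bounds on a primal--dual solution are known.

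\medskip\noindent
\textbf{Keywords:} uniform convexity, weak smoothness, operator splitting, reweighting, mesh independence, oracle complexity

\noindent\textbf{MSC Classification:} 90C25, 68Q25, 65K10, 90C60
\end{abstract}

\section{Introduction}
\label{Sec:Intro}
Let $(\Omega,\nu)$ be a probability space and let $V$ be a closed subspace of $X=L^2(\Omega;\R^d)$. This paper concerns the problem
\begin{equation}
\label{model}
\min_{x\in V}\Big\{\Phi(x):=\int_\Omega\varphi(x)\,d\nu\Big\}.
\end{equation}
The convex integrand $\varphi\colon\R^d\to\R$ may depend measurably on the point of $\Omega$, and we suppress this dependence. Its conjugate is $\varphi^*$, and $\Phi^*(y)=\int\varphi^*(y)\,d\nu$. We fix $1\le q\le2\le p\le\infty$ with $p>q$ and put
\[
\alpha=1-\frac2p,\qquad\beta=\frac2q-1,\qquad\tau=\frac1q-\frac1p=\frac{\alpha+\beta}2,\qquad\gamma=\min\{\alpha,\beta\}.
\]

\begin{assumption}
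\label{Ass}
There are $\mu,L>0$ such that, almost everywhere in $\Omega$,
\begin{equation}
\label{tol}
\frac{\mu\delta^{\alpha}}2|h|^2-\delta\le\varphi(x+h)-\varphi(x)-y\cdot h\le\frac{L\delta^{-\beta}}2|h|^2+\delta
\end{equation}
for all $x,h\in\R^d$, $y\in\partial\varphi(x)$, and $0<\delta\le1$. Moreover, $\varphi(0)$ and $\varphi^*(0)$ are integrable, and the initial duality gap satisfies $\Phi(0)+\Phi^*(0)\le1$.
\end{assumption}

Condition~\eqref{tol} is the form of uniform convexity and weak smoothness on which the fast gradient methods of Park~\cite{Park} are built; see also~\cite{DGN}. For $p<\infty$, it says that the middle term lies between constant multiples of $\min\{|h|^p,|h|^2\}$ and $\max\{|h|^q,|h|^2\}$. The value $p=\infty$ allows flat pieces, and $q=1$ allows kinks.

The main example is a finite element discretization of a variational problem. There, $V$ consists of the gradients of the finite element functions, and the load is a linear term in $\varphi$. The $s$-Laplacian integrand, continued quadratically outside a ball, has $p=\max\{2,s\}$ and $q=\min\{2,s\}$. An integrand that is degenerate at some arguments and singular at others has $p>2$ and $q<2$. Solvers for such problems typically spend most of their time on linear elliptic equations, and a new coefficient requires a new factorization or preconditioner. We therefore count two resources.

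\begin{definition}
\label{Def:method}
A \emph{weight} is a measurable field $W$ of symmetric positive definite $d\times d$ matrices such that $W$ and $W^{-1}$ are bounded. A \emph{linear solve} is an evaluation of
\[
S_V(W,g)=\argmin_{x\in V}\Big\{\frac12\ip{Wx}{x}-\ip gx\Big\},\qquad g\in X.
\]
Weights that differ by a positive constant factor define the same \emph{operator}. An \emph{$(N,k)$-method} is a deterministic algorithm that knows all data except $V$, performs at most $N$ adaptively chosen linear solves with at most $k$ operators, and returns a point of $V$. Its other computations are unrestricted.
\end{definition}

Black-box gradient methods have the optimal rate $N^{-p(3q-2)/(2(p-q))}$ for uniformly convex and weakly smooth problems~\cite{NN85,Doikov}. This rate is attained by restarts~\cite{RD}, and up to a logarithm by momentum~\cite{Park}. Splitting methods~\cite{LM} also use a single operator, but exploit the pointwise structure. They give $O(1/N)$ for nonsmooth problems~\cite{HY,CP}, and such estimates can be made independent of the mesh~\cite{JLLO}. With a fixed metric, Halpern's iteration gives optimal residual bounds~\cite{Lieder,Kim,CSYZZ}. The choice of the metric is studied in~\cite{GB,ZGU}.

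Other methods change the operator at every step. They include Ka\v{c}anov iterations~\cite{DFTW}, interior point methods~\cite{NN94}, and algorithms for $\ell_s$ regression~\cite{AKPS,CJJ}. The general bounds for the last two families grow polynomially with the size of the problem. Reuse of Hessians is analyzed in~\cite{DCJ} under Lipschitz continuity of the second derivative. We know of no earlier result that determines how much the mesh-independent rate under Assumption~\ref{Ass} can be improved by changing the operator, or how many changes are needed.

We answer both questions. Define
\begin{equation}
\label{rk}
\omega=\frac{\gamma}{\gamma+\tau}\in\Big[0,\frac12\Big],\qquad
r_k=\frac1\tau+\omega+\dots+\omega^{k-1}=\frac{1+\gamma-\gamma\omega^{k-1}}\tau,\qquad r_\infty=\frac{1+\gamma}\tau,
\end{equation}
with the convention $0^0=1$. Since $\gamma\le\tau$, we have $0\le r_\infty-r_k\le\omega^{k-1}$.

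\begin{theorem}
\label{Thm:main}
Let $N,k\ge1$.
\begin{enumerate}
\item There is an $(N,k)$-method whose output $x$ satisfies $\Phi(x)-\min_V\Phi\le CN^{-r_k}$ for every problem obeying Assumption~\ref{Ass}. The constant $C$ depends only on $p,q,\mu,L,d$.
\item Let $d=1$, $\mu\le1/32$, and $L\ge32$. For every $(N,k)$-method there is a problem obeying Assumption~\ref{Ass}, on a space $\Omega$ with $O(N^5)$ points, for which the output satisfies $\Phi(x)-\min_V\Phi\ge cN^{-r_k}$. The constant $c>0$ depends only on $p,q$.
\end{enumerate}
\end{theorem}

Thus changing the operator improves the worst-case exponent exactly when $p>2$ and $q<2$. The constants do not depend on $k$, so in that case the order $N^{-r_\infty}$ is attainable if and only if
\[
k\ge\frac{\log\log N}{\log(1/\omega)}-O(1).
\]
The following table lists some exponents.
\begin{center}
\begin{tabular}{c|ccccc}
$(p,q)$&gradient methods&$r_1$&$r_2$&$r_3$&$r_\infty$\\\hline
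$(\infty,1)$&$1/2$&$1$&$3/2$&$7/4$&$2$\\
$(\infty,3/2)$&$5/4$&$3/2$&$11/6$&$35/18$&$2$\\
$(4,4/3)$&$3/2$&$2$&$5/2$&$11/4$&$3$\\
$(2,3/2)$&$5$&$6$&$6$&$6$&$6$
\end{tabular}
\end{center}

Several ingredients of the method are known. The inner iteration is the Halpern-accelerated Peaceman--Rachford method. The smoothing is of the type used for the entropic barrier~\cite{BE,KV}, and splitting iterations along a central path appear in~\cite{LMYZ}. The lower bound uses a resisting oracle, as in~\cite{NY}. The numbers $2-2^{1-k}$ also arise, from a similar recursion, in batched bandit problems~\cite{PRCS}. Our contributions are a weight that remains useful over many levels of accuracy and a lower bound construction that responds to each change of operator.

Section~\ref{Sec:Fixed} treats the inner iteration. Sections~\ref{Sec:Upper} and~\ref{Sec:Lower} prove the two parts of Theorem~\ref{Thm:main}. Section~\ref{Sec:General} covers general convex integrands, and Section~\ref{Sec:Conclusion} discusses limitations. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $p,q,\mu,L,d$.

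\section{Peaceman--Rachford method with a fixed weight}
\label{Sec:Fixed}
We measure errors by the pointwise Fenchel--Young gap
\[
\Gamma(x,y)=\varphi(x)+\varphi^*(y)-x\cdot y\ge0,
\]
which satisfies
\begin{equation}
\label{four}
(x-x')\cdot(y-y')=\Gamma(x,y')+\Gamma(x',y)-\Gamma(x,y)-\Gamma(x',y').
\end{equation}

\begin{lemma}
\label{Lem:basic}
Suppose that~\eqref{tol} holds. Then $\varphi^*$ satisfies~\eqref{tol} with $(\alpha,\beta,\mu,L)$ replaced by $(\beta,\alpha,1/L,1/\mu)$. Moreover, for $e>0$,
\begin{align*}
\Gamma(x,y),\,\Gamma(x',y)\le e\quad&\Longrightarrow\quad|x-x'|^2\lesssim e\min\{e,1\}^{-\alpha},\\
\Gamma(x,y),\,\Gamma(x,y')\le e\quad&\Longrightarrow\quad|y-y'|^2\lesssim e\min\{e,1\}^{-\beta}.
\end{align*}
\end{lemma}
\begin{proof}
As a function of $h$, the middle term of~\eqref{tol} has the conjugate $\eta\mapsto\varphi^*(y+\eta)-\varphi^*(y)-x\cdot\eta$. Conjugating both inequalities gives the first claim. Next, take $x_y\in\partial\varphi^*(y)$. The left inequality of~\eqref{tol} at $x_y$, with $\delta=\min\{e,1\}$, bounds both $|x-x_y|^2$ and $|x'-x_y|^2$ by $4e/(\mu\delta^\alpha)$. This proves the first implication. The second is the same statement for $\varphi^*$.
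\end{proof}

It follows from Assumption~\ref{Ass} and the lemma that $\Phi$ and $\Phi^*$ are finite on $X$, and that subgradients along elements of $X$ are square integrable. All pointwise constructions below can be made measurably; see~\cite[Chapter~14]{RW}.

A \emph{pair} is an element $u=(x_u,y_u)$ of $X\times X$. It is \emph{feasible} if it belongs to $V\times V^\perp$. We define
\begin{gather*}
G(u)=\int\Gamma(x_u,y_u)\,d\nu,\qquad D(u,v)=\int\big(\Gamma(x_u,y_v)+\Gamma(x_v,y_u)\big)\,d\nu,\\
\Lambda_v(u)=\Phi(x_u)+\Phi^*(y_u)-\ip{x_v}{y_u}-\ip{x_u}{y_v},\qquad\|u\|_W^2=\ip{Wx_u}{x_u}+\ip{W^{-1}y_u}{y_u}.
\end{gather*}
The function $D$ is symmetric and nonnegative, and $\Lambda_v$ is affine in $v$. For feasible $v$, the number $G(v)=\Phi(x_v)+\Phi^*(y_v)$ is the duality gap, so it bounds $\Phi(x_v)-\min_V\Phi$. For such $v$ we also have
\begin{equation}
\label{Lambda}
\Lambda_v(u)=D(u,v)-G(v),\qquad\min_u\Lambda_v(u)=-G(v),\qquad\Lambda_v(u)=G(u)\ \text{ for feasible }u.
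\end{equation}
The minimum is attained at $x_u\in\partial\varphi^*(y_v)$, $y_u\in\partial\varphi(x_v)$.

\begin{definition}
Let $\eps>0$. A pair $c$ is an \emph{$\eps$-center} if, almost everywhere, $x_c$ is the mean of the probability density on $\R^d$ proportional to $\exp(-\Gamma(\cdot,y_c)/\eps)$. The covariance matrix of this density is denoted by $\Sigma_c$.
\end{definition}

The next lemma is proved in Appendix~\ref{App}. Its essential feature is that the right-hand sides are linear in $\Gamma$.

\begin{lemma}
\label{Lem:center}
If $c$ is an $\eps$-center, then $\Gamma(x_c,y_c)\le d\eps$ almost everywhere, and for all $x,y\in\R^d$,
\[
|\Sigma_c^{-1/2}(x-x_c)|\lesssim1+\frac{\Gamma(x,y_c)}\eps,\qquad|\Sigma_c^{1/2}(y-y_c)|\lesssim\eps+\Gamma(x_c,y).
\]
\end{lemma}

Given a weight $W$, write $\tilde x=W^{1/2}x$ for primal variables and $\tilde y=W^{-1/2}y$ for dual variables. Let $P$ be the orthogonal projection onto $W^{1/2}V$, and let $Q=I-P$. One application of $P$ costs one solve, because $Pz=W^{1/2}S_V(W,W^{1/2}z)$.

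The map $y_c\mapsto x_c$ is the gradient of the smooth convex function
\[
y\mapsto\eps\log\int_{\R^d}\exp\Big(\frac{x\cdot y-\varphi(x)}\eps\Big)\,dx.
\]
Hence, for $z\in X$, the equation $\tilde x_c+\tilde y_c=z$ determines a unique $\eps$-center pointwise. It is square integrable, since~\eqref{four} gives $-x_c\cdot y_c\le d\eps+\Gamma(0,0)$. Algorithm~\ref{Alg:PR} is therefore well defined. It uses $n+3$ solves.

\begin{algorithm}[h]
\caption{Anchored Peaceman--Rachford method $\mathrm{PR}(c,W,\eps,n)$}
\label{Alg:PR}
\begin{algorithmic}
\State $z_0=P\tilde x_c+Q\tilde y_c$
\For{$i=0,\dots,n$}
\State Find the $\eps$-center $(x_i,y_i)$ with $\tilde x_i+\tilde y_i=z_i$.
\State If $i<n$, set $z_{i+1}=\frac1{i+2}z_0+\frac{i+1}{i+2}(P-Q)(\tilde x_i-\tilde y_i)$.
\EndFor
\State Return the center $c_+=(x_n,y_n)$ and the feasible pair $\hat c=(W^{-1/2}P\tilde x_n,\,W^{1/2}Q\tilde y_n)$.
\end{algorithmic}
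\end{algorithm}

\begin{proposition}
\label{Prop:PR}
For any pairs $c$ and $u$, the output of Algorithm~\ref{Alg:PR} satisfies
\[
D(u,c_+)\le\Lambda_{\hat c}(u)+d\eps+\frac{\|u-c\|_W^2}{4(n+1)}.
\]
\end{proposition}
\begin{proof}
Let $Tz=(P-Q)(\tilde x-\tilde y)$, where $(x,y)$ is the $\eps$-center with $\tilde x+\tilde y=z$. The map $y\mapsto x$ is monotone and $P-Q$ is an isometry, so $T$ is nonexpansive. Put
\[
g=z_n-Tz_n=2(P\tilde y_n+Q\tilde x_n),\qquad z_u=P\tilde x_u+Q\tilde y_u.
\]
Expanding the definitions, we get
\[
D(u,c_+)-\Lambda_{\hat c}(u)-G(c_+)=\ip{P\tilde y_n}{\tilde x_n-\tilde x_u}+\ip{Q\tilde x_n}{\tilde y_n-\tilde y_u}=\frac12\ip g{z_n-z_u}-\frac14\|g\|^2.
\]
By Lemma~\ref{Lem:Halpern}, the right-hand side is at most
\[
\frac12\ip g{z_0-z_u}-\frac{n+1}4\|g\|^2\le\frac{\|z_0-z_u\|^2}{4(n+1)}.
\]
Finally, $\|z_0-z_u\|\le\|u-c\|_W$ and $G(c_+)\le d\eps$.
\end{proof}

\section{Acceleration by reweighting}
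\label{Sec:Upper}
By Proposition~\ref{Prop:PR}, we need a weight for which $\|u-c\|_W^2$ is controlled by gaps. Suppose that we have a $\delta$-center $c^0$ and want to reach the accuracy $\beps\le\delta\le1$ with one more operator. For $\lambda>0$, let
\[
a_\alpha(\lambda)=\sup_{\rho\ge1}\,\min\Big\{\frac{\lambda^2\rho}{\beps},\ \big(\beps\min\{\rho,1/\delta\}\big)^{-\alpha}\Big\},
\]
and define $a_\beta$ in the same way. Explicitly, $a_\alpha(\lambda)$ is the point of $[(\delta/\beps)^\alpha,\beps^{-\alpha}]$ nearest to $(\lambda/\beps)^{2\alpha/(1+\alpha)}$. With the spectral decomposition $\Sigma_{c^0}=\sum_l\lambda_l^2\,\mathbf e_l\mathbf e_l^{\mathsf T}$, we set
\begin{equation}
\label{weight}
W=\sum_{l=1}^d\Big(\frac{a_\beta(\delta/\lambda_l)}{a_\alpha(\lambda_l)}\Big)^{1/2}\mathbf e_l\mathbf e_l^{\mathsf T},\qquad K=\Big[\Big(\frac\delta\beps\Big)^{\gamma}\beps^{-\tau}\Big]^{\frac1{1+\gamma}}.
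\end{equation}
This $W$ is bounded above and below, so it is a weight. Before any center is available, we use
\begin{equation}
\label{weight0}
W=\beps^{(\alpha-\beta)/2}I,\qquad K=\beps^{-\tau}.
\end{equation}

\begin{remark}
Newton's method for the smoothed problem would use the weight $\delta\Sigma_{c^0}^{-1}$. For $p=\infty$ and $q=1$, the weight~\eqref{weight} is a truncated \emph{square root} of that matrix.
\end{remark}

\begin{lemma}
\label{Lem:weight}
Let $0<\beps\le\eps\le\delta\le1$. Define $(W,K)$ either by~\eqref{weight} for a $\delta$-center $c^0$, or by~\eqref{weight0}, in which case $c^0$ may be any pair. Put $W_\eps=(\eps/\beps)^{(\alpha-\beta)/2}W$. There is $C_0$, depending only on $\mu,L,d$, such that for all pairs $u,c$,
\begin{equation}
\label{key}
\|u-c\|_{W_\eps}^2\le C_0K\Big(\frac\beps\eps\Big)^\tau\Big[\eps+G(c)+D(u,c)+\frac\eps\delta\big(D(u,c^0)+D(c,c^0)\big)\Big].
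\end{equation}
\end{lemma}
\begin{proof}
We argue pointwise. Let $e$ be the integrand of the bracket in~\eqref{key}, and put $\rho=e/\eps\ge1$, $h=x_u-x_c$, and $\eta=y_u-y_c$. Since $\min\{e,1\}\ge\eps\min\{\rho,1/\delta\}$, Lemma~\ref{Lem:basic} gives
\begin{equation}
\label{first}
\frac{|h|^2}e\lesssim\big(\eps\min\{\rho,1/\delta\}\big)^{-\alpha},\qquad\frac{|\eta|^2}e\lesssim\big(\eps\min\{\rho,1/\delta\}\big)^{-\beta}.
\end{equation}
For~\eqref{weight0} we have $W_\eps=\eps^{(\alpha-\beta)/2}I$, and~\eqref{first} already proves the claim.

Now consider~\eqref{weight}, and let $h_l,\eta_l$ be the coordinates in the basis $(\mathbf e_l)$. We apply Lemma~\ref{Lem:center} at $c^0$ to both $u$ and $c$. The triangle inequality gives $|h_l|\lesssim\lambda_l\rho$ and $|\eta_l|\lesssim\delta\rho/\lambda_l$. As $\alpha\le1$,
\[
\frac{h_l^2}e\lesssim\frac{\lambda_l^2\rho}\eps\le\Big(\frac\beps\eps\Big)^\alpha\frac{\lambda_l^2\rho}\beps,
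\]
and similarly for $\eta_l$. Together with~\eqref{first}, this yields
\[
h_l^2\lesssim e\,(\beps/\eps)^\alpha a_\alpha(\lambda_l),\qquad\eta_l^2\lesssim e\,(\beps/\eps)^\beta a_\beta(\delta/\lambda_l).
\]
Consequently,
\[
h\cdot W_\eps h+\eta\cdot W_\eps^{-1}\eta\lesssim e\,(\beps/\eps)^\tau\sum_l\big(a_\alpha(\lambda_l)\,a_\beta(\delta/\lambda_l)\big)^{1/2}.
\]

It remains to prove that $a_\alpha(\lambda)a_\beta(\delta/\lambda)\le K^2$. For $\rho_1,\rho_2\ge1$ and $R=\rho_1\rho_2$, we have
\[
\min\{\rho_1,1/\delta\}^\alpha\min\{\rho_2,1/\delta\}^\beta\ge\min\{R,1/\delta\}^\gamma.
\]
Therefore,
\[
a_\alpha(\lambda)\,a_\beta(\delta/\lambda)\le\sup_{R\ge1}\,\min\Big\{\Big(\frac\delta\beps\Big)^2R,\ \beps^{-2\tau}\min\{R,1/\delta\}^{-\gamma}\Big\}.
\]
If $R\le1/\delta$, the geometric mean of the two entries with exponents $\gamma/(1+\gamma)$ and $1/(1+\gamma)$ equals $K^2$. If $R>1/\delta$, the second entry is $\beps^{-2\tau}\delta^\gamma$. This is at most $K^2$ if and only if $\beps^{2\gamma(1-\tau)}\le\delta^{\gamma(1-\gamma)}$. The last inequality holds because $\beps\le\delta\le1$ and $2(1-\tau)=2-\alpha-\beta\ge1-\gamma\ge0$.
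\end{proof}

Algorithm~\ref{Alg:main} halves the tolerance in each round and changes the operator only at prescribed levels. The feasible iterate keeps a small share of the pair from the last change. This share pays for the term $D(u,c^0)$ in~\eqref{key}.

\begin{algorithm}[h]
\caption{Reweighted splitting method for~\eqref{model} under Assumption~\ref{Ass}}
\label{Alg:main}
\begin{algorithmic}
\State Choose integers $0=\ell_0<\ell_1<\dots<\ell_k$. Set $c=v=(0,0)$.
\For{$j=1,\dots,k$}
\State Set $\delta=2^{-\ell_{j-1}}$, $\beps=2^{-\ell_j}$, and $(c^0,v^0)=(c,v)$.
\State Define $(W,K_j)$ by~\eqref{weight0} if $j=1$, and by~\eqref{weight} otherwise.
\For{$\eps=\delta/2,\,\delta/4,\,\dots,\,\beps$}
\State $(c_+,\hat c)=\mathrm{PR}\big(c,\,W_\eps,\,\eps,\,\lceil4C_0K_j(\beps/\eps)^\tau\rceil\big)$
\State $c\leftarrow c_+$, \quad $v\leftarrow\frac78\hat c+\big(\frac18-\frac\eps{8\delta}\big)v+\frac\eps{8\delta}v^0$
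\EndFor
\EndFor
\State Return $v$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{Lem:estimating}
At the start of Algorithm~\ref{Alg:main} with $\eps=1$, and after each round with tolerance $\eps$, the pair $v$ is feasible, $G(c)\le d\eps$, and
\begin{equation}
\label{inv}
D(u,c)\le M(u):=\tfrac87\Lambda_v(u)+5d\eps\qquad\text{for every pair }u.
\end{equation}
In particular, $\frac87G(v)\le5d\eps$.
\end{lemma}
\begin{proof}
The last assertion follows from~\eqref{inv} by minimizing over $u$ and using~\eqref{Lambda}. Feasibility and the bound on $G(c)$ are immediate. Initially, $D(u,c)=\Lambda_v(u)+G(v)$ and $\Lambda_v\ge-G(v)\ge-1$, so~\eqref{inv} holds.

Consider a round with tolerance $\eps$. Let $c,v,M$ be the quantities before the round, which belong to the tolerance $2\eps\le\delta$. Let $M^0$ be the function belonging to $(v^0,\delta)$. Using~\eqref{Lambda} and the induction hypothesis twice, we obtain
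\[
D(c^0,c)\le\tfrac87D(v,c^0)+5d\delta\le\tfrac87\big(\tfrac87G(v)+5d\delta\big)+5d\delta\le17d\delta.
\]
Proposition~\ref{Prop:PR} and Lemma~\ref{Lem:weight} now give
\[
D(u,c_+)\le\Lambda_{\hat c}(u)+d\eps+\frac1{16}\Big[M(u)+\frac\eps\delta M^0(u)+20d\eps\Big].
\]
Put $\theta=\eps/(8\delta)\le1/16$. Since $M,M^0\ge0$, it follows that
\[
D(u,c_+)\le\Lambda_{\hat c}(u)+\big(\tfrac18-\theta\big)M(u)+\theta M^0(u)+\tfrac94d\eps
\le\tfrac87\Lambda_{v_+}(u)+\big(\tfrac54+\tfrac58+\tfrac94\big)d\eps,
\]
where $v_+$ is the updated pair. The last constant is smaller than $5$.
\end{proof}

\begin{theorem}
\label{Thm:upper}
Under Assumption~\ref{Ass}, Algorithm~\ref{Alg:main} uses at most $k$ operators and $\lesssim K_1+\dots+K_k$ solves. It returns a feasible pair with duality gap at most $5d\,2^{-\ell_k}$.
\end{theorem}
\begin{proof}
The gap is bounded in Lemma~\ref{Lem:estimating}. Since $\tau>0$, summing a geometric series shows that phase $j$ takes $\lesssim K_j+\ell_j$ solves. Moreover, $\ell_j\lesssim2^{\tau\ell_j/(1+\gamma)}\le K_j$.
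\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:main}, part 1]
Let $n\ge2$ and $k'=\min\{k,\lfloor\log_2n\rfloor\}$. We run $k'$ phases with
\[
\ell_j=\lfloor r_j\log_2n\rfloor-(k'-j),\qquad1\le j\le k'.
\]
These integers increase strictly, and they are positive because $r_1\ge1$. We have $K_1\le2^{-\tau(k'-1)}n$. By~\eqref{rk}, $\gamma(r_j-r_{j-1})+\tau r_j=1+\gamma$ for $j\ge2$, so that
\[
K_j^{1+\gamma}=2^{\gamma(\ell_j-\ell_{j-1})+\tau\ell_j}\le4\cdot2^{-\tau(k'-j)}n^{1+\gamma}.
\]
Hence the number of solves is $\lesssim n$, and the gap is $\lesssim n^{-r_{k'}}$. If $k'<k$, then $r_k-r_{k'}\le2^{1-k'}\le4/n$, so $n^{-r_{k'}}\lesssim n^{-r_k}$. Take $n$ to be a sufficiently small constant multiple of $N$. If this gives $n<2$, return $x=0$, whose error is at most $1$.
\end{proof}

\section{Lower bounds for methods based on linear solves}
\label{Sec:Lower}
In this section, $d=1$, $\mu=1/32$, and $L=32$. We prove a stronger statement than is needed, which also applies to methods that only estimate the optimal value.

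\begin{theorem}
\label{Thm:lower}
For $N,k\ge1$, there are a probability space with $O(N^5)$ points and an integrand satisfying Assumption~\ref{Ass} with the following property. For every deterministic strategy making at most $N$ solves with at most $k$ operators, there are subspaces $V\subset V'$ on which it receives the same answers, while
\[
\min_V\Phi-\min_{V'}\Phi\gtrsim N^{-r_k}.
\]
\end{theorem}

An $(N,k)$-method returns the same point for $V$ and $V'$, and that point lies in $V$. Part 2 of Theorem~\ref{Thm:main} follows.

We may assume that $\alpha\ge\beta$. Indeed,
\[
S_{V^\perp}(W,g)=W^{-1}\big(g-S_V(W^{-1},W^{-1}g)\big),\qquad\min_{V^\perp}\Phi^*=-\min_V\Phi.
\]
Thus a strategy for $(\varphi^*,V^\perp)$ is a strategy for $(\varphi,V)$ with the same $N$ and $k$. The subspaces $V'^\perp\subset V^\perp$ have the same difference of optimal values as $V\subset V'$. By Lemma~\ref{Lem:basic}, conjugation exchanges $\alpha$ and $\beta$ and preserves our $\mu$ and $L$. It also preserves $r_k$ and the initial gap. So from now on $\gamma=\beta$. By adding redundant solves, we also assume that exactly $N$ are made.

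The subspace will be spanned by a chain of vectors, one of which is revealed by each solve. The integrand has a nearly flat floor between two steep walls. Whenever a new operator appears, we reveal a vector that pushes some points of low weight against the walls. Cutting the chain is then expensive at those points.

\subsection{The integrand}
For $0<\eps\le1$ and $A=\eps^{1/p}$, so that $\eps^\alpha A^2=\eps$, let
\[
\varphi_\eps(x)=\frac{\eps^\alpha}2x^2+\frac12(|x|-A)_+^2+\frac1q(|x|-A)_+^q.
\]
Note that $0\le\varphi_\eps\le\eps/2$ on $[-A,A]$. For $0<b\le A$, put $b_0=2^{-1/(q-1)}b$ if $q>1$, and $b_0=0$ if $q=1$.

\begin{lemma}
\label{Lem:wall}
The function $\varphi_\eps$ satisfies~\eqref{tol}. At $\bar x=\pm(A+b_0)$ it has the subgradient $\bar y=\pm(\eps^\alpha(A+b_0)+b_0+b^{q-1}/2)$, and
\begin{equation}
\label{wall}
\varphi_\eps(x)-\varphi_\eps(\bar x)-\bar y(x-\bar x)\ge\frac{b^{q-1}}2\big(|x-\bar x|-3b\big),\qquad x\in\R.
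\end{equation}
If $b=A$, then~\eqref{wall} also holds for $\bar x=\bar y=0$.
\end{lemma}
\begin{proof}
Let $B$ be the middle term of~\eqref{tol}. The first summand of $\varphi_\eps$ gives $B\ge\eps^\alpha h^2/2$, which suffices if $\delta\le\eps$. The second summand differs from $x^2/2$ by an $A$-Lipschitz function. Hence $B\ge h^2/2-2A|h|$, which suffices if $|h|\ge8A$. In the remaining case, $\delta^\alpha h^2/64\le\delta^\alpha\eps^{1-\alpha}\le\delta$, and $B\ge0$ suffices. For the upper bound, $B\le h^2+2|h|^q\le5\delta^{-\beta}h^2+\delta$.

The function $\chi(t)=t_+^q/q$ has the subgradient $b^{q-1}/2$ at $b_0$, and $\chi(b_0)\le b^{q-1}b_0/2$. Let $\bar x>0$ and $t=x-A$. The other parts of $\varphi_\eps$ are convex, so the left side of~\eqref{wall} is at least $\chi(t)-b^{q-1}t/2$. Since $\chi(t)\ge b^{q-1}(t-b)_+$, this is at least $b^{q-1}(|t|-2b)/2$. Now use $|t|\ge|x-\bar x|-b$. The case $\bar x<0$ is symmetric. The last claim follows from $\varphi_\eps(x)\ge b^{q-1}(|x|-A-b)_+$.
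\end{proof}

Given $1/N\le\varrho\le1$, we define $f,\eps,A,b$ by
\begin{equation}
\label{par}
f=(192\varrho N)^{-2},\qquad A=\eps^{1/p},\qquad b=\varrho A,\qquad fb^q=32\eps.
\end{equation}
Solving for $\eps$ gives $\eps^\tau=\varrho^{-\beta}(192\sqrt{32}\,N)^{-1-\beta}$. In particular, $f\le1/4$ and $\eps\le1/32$.

Until the last paragraph of this section, we assume that $N^{\omega^{k-1}}\ge10^4$, which implies $k\le N$. For $1\le j\le k$, take
\[
\varrho_j=600N^{-\omega^{j-1}}\le1/16,
\]
and let $f_j,\eps_j,A_j,b_j$ be given by~\eqref{par}. Then $\eps_j=c_1N^{-r_j}$, where $0<c_1\le1/4$ depends only on $p,q$. With $\eps_0=1/4$, we have
\begin{equation}
\label{ratio}
600\,\eps_j/\varrho_j\le\eps_{j-1},\qquad1\le j\le k.
\end{equation}

Let $\Omega$ be the disjoint union of levels $\Omega_0,\dots,\Omega_k$. The level $\Omega_0$ is a single point of mass $\nu_0=2^{-k}$, with integrand $(x-1)^2/2$. For $j\ge1$, the level $\Omega_j$ has mass $\nu_j=2^{j-k-1}$ and integrand $\varphi_{\eps_j}$. It consists of $N$ blocks of $m$ points, all of equal mass. Here $m=O(N^3)$ is even and satisfies $f_jm\ge64(N+3)$ for all $j$. Assumption~\ref{Ass} holds by Lemma~\ref{Lem:wall}.

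\subsection{The resisting oracle}
We use the following fact repeatedly. Given a set $J$ and at most $N+3$ homogeneous linear conditions, there is a vector in $[-1,1]^J$ that satisfies them and has all but at most $N+3$ entries equal to $\pm1$. Any vertex of the corresponding section of the cube will do. We call such a vector, extended by zero, a \emph{sign vector on $J$}.

For each operator, split each block into a \emph{light} half and a \emph{heavy} half, so that no weight on the light half exceeds a weight on the heavy half.

Let $(W_n,g_n)$ be the $n$th query, $x_n$ its answer, and $y_n=W_nx_n-g_n$ the residual. We construct vectors $v_n,w_n$ and put $V_n=\operatorname{span}\{v_1,\dots,v_n\}$. Initially, $V_0=\{0\}$ and $w_0$ is the indicator of $\Omega_0$. The function
\[
\psi_n(t)=\min\{\Phi(x):x\in V_n+tw_n\}
\]
is finite, convex, and nonnegative. If $j$ operators occur in the first $n$ queries, we maintain that $V_n$ and $w_n$ are supported in $\Omega_0\cup\dots\cup\Omega_j$, and that
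\begin{gather}
y_1,\dots,y_n\perp V_n+\operatorname{span}\{w_n\},\label{I1}\\
\psi_n(1/2)-\psi_n(1)\ge\nu_j\eps_j/2.\label{I2}
\end{gather}
These statements hold for $n=j=0$. Below, we omit the index $j$ from the parameters in~\eqref{par}.

\emph{Opening a level.} Suppose that query $n$ introduces the $j$th operator. In every block of $\Omega_j$, choose a set $J$ of $\lfloor fm\rfloor$ points such that, for each of the $j$ operators, at least $|J|/4$ of them are light. Such a set exists. For a uniformly random $J$, each of these counts has mean $|J|/2$ and variance at most $|J|/4$. By Chebyshev's inequality, each condition fails with probability at most $4/|J|<1/N$.

On each $J$, let $\bar x$ be $A+b_0$ times a sign vector orthogonal to $y_1,\dots,y_{n-1}$, and let $\bar x=0$ elsewhere. Let $\bar y$ be the subgradient from Lemma~\ref{Lem:wall} where $|\bar x|=A+b_0$. At the other points of $\Omega_j$, put $\bar y=\varphi_\eps'(\bar x)$, and put $\bar y=0$ outside $\Omega_j$. Then $|\bar x|\le2A$ and $|\bar y|\le2\eps/A+2b^{q-1}$. By~\eqref{par},~\eqref{ratio}, and $\nu_j\le2\nu_{j-1}$,
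\[
0<\ip{\bar y}{\bar x}\le\nu_jf\,(4\eps+4Ab^{q-1})\le129\,\nu_j\eps_j/\varrho_j\le\nu_{j-1}\eps_{j-1}/2.
\]
Let $\zeta$ minimize $\psi_{n-1}(t)+\ip{\bar y}{\bar x}\log t$ over $t\ge1/2$. By~\eqref{I2} for $n-1$, the value at $1$ is smaller than the value at $1/2$. Hence $\zeta>1/2$ and $-\ip{\bar y}{\bar x}/\zeta\in\partial\psi_{n-1}(\zeta)$. That is,
\begin{equation}
\label{balance}
\psi_{n-1}(\zeta\lambda)\ge\psi_{n-1}(\zeta)-(\lambda-1)\ip{\bar y}{\bar x},\qquad\lambda\in\R.
\end{equation}

\emph{Answering a query.} Let $j$ be the current level, after opening it if necessary. Take a block of $\Omega_j$ that has not yet been used to answer a query. Let $J'$ be the set of points of its $J$ that are light for $W_n$, so that $|J'|\ge fm/8$. Let $\sigma_n$ be $A$ times a sign vector on the heavy points outside $J$. Let $\xi_n$ be $h_n$ times a sign vector on $J'$. We require both vectors to be orthogonal to
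\[
y_1,\ \dots,\ y_{n-1},\ g_n,\ \bar x,\ \bar y,\ W_n\bar x,
\]
and we choose $h_n>0$ so that $\ip{W_n\xi_n}{\xi_n}=\frac14\ip{W_n\sigma_n}{\sigma_n}$. At least $m/8$ entries of $\sigma_n$ have modulus $A$. Comparing light and heavy weights gives $h_n^2fm\ge A^2m/32$, whence
\begin{equation}
\label{height}
h_n\ge\frac A{6\sqrt f}=32Nb.
\end{equation}
We set
\[
w_n=\tfrac12\sigma_n-\xi_n,\qquad
v_n=\tfrac12\sigma_n+\xi_n+\begin{cases}\zeta w_{n-1}+\bar x&\text{if query $n$ opened the level},\\ w_{n-1}&\text{otherwise},\end{cases}
\]
and answer $x_n=S_{V_n}(W_n,g_n)$.

\begin{lemma}
\label{Lem:oracle}
This construction preserves~\eqref{I1} and~\eqref{I2}.
\end{lemma}
\begin{proof}
The earlier residuals are orthogonal to $v_n$ and $w_n$ by construction, and $y_n\perp V_n$ by optimality. On the current block, $x_n$ is a linear combination of $\bar x$ and $\frac12\sigma_n+\xi_n$. Both are $W_n$-orthogonal to $w_n$, and $g_n\perp w_n$. Thus $y_n\perp w_n$, which proves~\eqref{I1}.

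Let query $n_0$ have opened the current level $j$. Consider $x=\sum_{i\le n}t_iv_i+t_{n+1}w_n$, and write $\lambda=t_{n_0}$. Outside $\Omega_j$, the least energy over $t_1,\dots,t_{n_0-1}$ is $\psi_{n_0-1}(\zeta\lambda)$. On $\Omega_j$,
\[
x=\lambda\bar x+\sum_{i=n_0}^n\Big(\frac{t_i+t_{i+1}}2\,\sigma_i+(t_i-t_{i+1})\,\xi_i\Big).
\]
Let $Z$ be the union of the sets $J$ in $\Omega_j$, and put $E=\psi_{n_0-1}(\zeta)+\int_Z\varphi_\eps(\bar x)\,d\nu$. The vectors $\sigma_i$ vanish on $Z$ and are bounded by $A$. Taking $t_{n_0}=\dots=t_{n+1}=1$, we get
\begin{equation}
\label{psi1}
\psi_n(1)\le E+\nu_j\eps/2.
\end{equation}

Now let $t_{n+1}=1/2$, and let the other coefficients be arbitrary. Since $\xi_i\perp\bar y$, we have $\int_Z\bar y(x-\bar x)\,d\nu=(\lambda-1)\ip{\bar y}{\bar x}$. Inequality~\eqref{balance} therefore gives
\[
\Phi(x)\ge E+\int_Z\big(\varphi_\eps(x)-\varphi_\eps(\bar x)-\bar y(x-\bar x)\big)\,d\nu.
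\]
The integrand is nonnegative, and we bound it block by block.

Consider the block of query $i$. On $J'$, the numbers $\bar x\xi_i/((A+b_0)h_i)$ lie in $[-1,1]$ and sum to zero. All but at most $2(N+3)$ of them equal $\pm1$. Each of the two values is therefore taken at least
\[
|J'|/2-2(N+3)\ge|J'|/4\ge fm/32
\]
times. On these two groups of points, $|x-\bar x|$ equals $|(\lambda-1)(A+b_0)\pm(t_i-t_{i+1})h_i|$. The sum of these two numbers is at least $A|\lambda-1|+h_i|t_i-t_{i+1}|$. By~\eqref{wall}, the block contributes at least
\[
\frac{\nu_jfb^{q-1}}{64N}\big(A|\lambda-1|+h_i|t_i-t_{i+1}|-6b\big).
\]
An unused block has at least $fm/16$ points with $|\bar x|=A+b_0$, so it satisfies the same bound without the middle term. We sum over all $N$ blocks and use $A\ge16b$,~\eqref{height}, and $\sum_{i=n_0}^n|t_i-t_{i+1}|\ge|\lambda-1/2|$. This gives
\[
\Phi(x)-E\ge\frac{\nu_jfb^q}{64}\big(16|\lambda-1|+16|\lambda-1/2|-6\big)\ge\frac{\nu_jfb^q}{32}=\nu_j\eps.
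\]
Together with~\eqref{psi1}, this proves~\eqref{I2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:lower}]
Put $V=V_N$ and $V'=V_N+\operatorname{span}\{w_N\}$. By~\eqref{I1}, every answer is correct for both subspaces. If $j\le k$ operators were used, then convexity and~\eqref{I2} give
\[
\min_V\Phi-\min_{V'}\Phi\ge\psi_N(0)-\psi_N(1)\ge2\big(\psi_N(1/2)-\psi_N(1)\big)\ge\nu_j\eps_j.
\]
By~\eqref{ratio}, $\nu_j\eps_j\ge\nu_k\eps_k=c_1N^{-r_k}/2$. This settles the case $N^{\omega^{k-1}}\ge10^4$.

Otherwise, $N^{-r_\infty}\ge10^{-4}N^{-r_k}$. It then suffices to obtain the order $N^{-r_\infty}$ with no restriction on the operators. Use only the levels $\Omega_0$ and $\Omega_1$, each of mass $1/2$, and take $\varrho=1$ in~\eqref{par}. Then $b=A$ and $\eps\gtrsim N^{-r_\infty}$. Put $\bar x=\bar y=0$ and $\zeta=1$. At each query, choose $J=J'$ to be any $\lfloor fm\rfloor$ light points of a new block, and answer as before. The proofs of~\eqref{I1} and~\eqref{height} are unchanged, and $\psi_N(1)\le\eps/4$. Let $t_{N+1}=1/2$ and $\lambda=t_1$. If $\lambda<3/4$, the energy on $\Omega_0$ is at least $1/64\ge\eps/2$. If $\lambda\ge3/4$, we use that $|\xi_i|=h_i$ at $fm/16$ or more points. By the last claim of Lemma~\ref{Lem:wall}, the energy on $\Omega_1$ is at least
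\[
\frac{fb^{q-1}}{64N}\sum_{i=1}^N\big(h_i|t_i-t_{i+1}|-3b\big)\ge\frac{fb^q}{64}(8-3)\ge\frac\eps2.
\]
Hence $\psi_N(1/2)-\psi_N(1)\ge\eps/4$, and we conclude as above.
\end{proof}

\section{Extension to general convex problems}
\label{Sec:General}
The case $(p,q)=(\infty,1)$ gives a result with no assumption on the curvature of $\varphi$. Pointwise constraints are allowed.

\begin{theorem}
\label{Thm:general}
Let $\varphi$ be a proper convex normal integrand with values in $\R\cup\{\infty\}$. Suppose that there are $x^*\in V$ and $y^*\in V^\perp$ such that $\varphi(x^*)$ is integrable and
\[
y^*\in\partial\varphi(x^*),\qquad|x^*|\le A,\qquad|y^*|\le B\qquad\text{almost everywhere},
\]
where $A,B>0$ are known. With at most $N$ solves and $k$ operators, one can compute $x\in V$ and $x'\in X$ such that
\[
|\Phi(x')-\Phi(x^*)|+B\|x-x'\|_{L^1}\le C_d\,AB\,N^{-(2-2^{1-k})},
\]
where $C_d$ depends only on $d$. If $N\ge2$ and $k\ge\log_2\log_2N$, the right side is at most $4C_dAB/N^2$.
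\end{theorem}
\begin{proof}
Replacing $\varphi$ by $\varphi(3A\,\cdot)/(9AB)$, we may assume that $A=B=1/3$. Define
\[
\hat\varphi(x)=\min_{|x'|\le1/3}\Big\{\varphi(x')+\frac23|x-x'|+\frac12|x-x'|^2\Big\}.
\]
Its conjugate is the sum of a convex $\frac13$-Lipschitz function and $\frac12(|y|-\frac23)_+^2$. Thus $\hat\varphi^*-\frac12|\cdot|^2$ is $1$-Lipschitz. For $\hat\varphi^*$, the middle term of~\eqref{tol} is therefore nonnegative and differs from $|h|^2/2$ by at most $2|h|$. This gives~\eqref{tol} with $\alpha=\beta=1$, $\mu=1/32$, and $L=32$. For the lower bound, distinguish $|h|\le8$ and $|h|>8$; for the upper bound, use $2|h|\le|h|^2/\delta+\delta$. By Lemma~\ref{Lem:basic}, $\hat\varphi$ satisfies the same condition. Moreover,
\[
\varphi(x^*)-\tfrac29\le\min\hat\varphi\le\hat\varphi(0)\le\varphi(x^*)+\tfrac5{18},
\]
so Assumption~\ref{Ass} holds.

Theorem~\ref{Thm:main} yields $x\in V$ with $\int\hat\varphi(x)\,d\nu\le\Phi(x^*)+\eps$, where $\eps\lesssim N^{-(2-2^{1-k})}$. Let $x'$ be the pointwise minimizer in the definition of $\hat\varphi(x)$. Then
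\[
\Phi(x')+2B\|x-x'\|_{L^1}\le\Phi(x^*)+\eps.
\]
On the other hand, $\Phi(x')\ge\Phi(x^*)+\ip{y^*}{x'-x}\ge\Phi(x^*)-B\|x-x'\|_{L^1}$. Both error terms are therefore at most $\eps$.
\end{proof}

For example, a linear program with $m$ variables has this form, with the uniform measure on $\{1,\dots,m\}$. Under the stated bounds on its solution, the averaged objective error and the averaged infeasibility are $O(AB/N^2)$, independently of $m$. Only $O(\log\log N)$ matrices need to be factored.

\section{Conclusion}
\label{Sec:Conclusion}
We determined, up to constants, the deterministic trade-off between linear solves and factorizations for scalar integrands under Assumption~\ref{Ass} with $\mu\le1/32$ and $L\ge32$. The method attaining it works in every fixed pointwise dimension $d$ and returns a primal--dual certificate.

The lower bound uses specially constructed subspaces. It does not exclude faster solvers that exploit a particular mesh, and it does not cover randomized methods. The upper bound assumes exact solves and knowledge of $p,q,\mu,L$. It also treats the $d$-dimensional integrals that define centers as free, and we have not tested the method numerically. Finding cheaper centers that satisfy Lemma~\ref{Lem:center} for specific integrands would be a first step toward an implementation.

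\appendix
\section{Auxiliary inequalities}
\label{App}
The first inequality is the standard potential estimate for Halpern's iteration; see~\cite{Diak,Lieder}.

\begin{lemma}
\label{Lem:Halpern}
Let $T$ be nonexpansive on a Hilbert space, let $z_{i+1}=\frac1{i+2}z_0+\frac{i+1}{i+2}Tz_i$, and let $g_i=z_i-Tz_i$. Then $\ip{g_n}{z_0-z_n}\ge\frac n2\|g_n\|^2$.
\end{lemma}
\begin{proof}
Nonexpansiveness gives $\|g_{i+1}-g_i\|^2\le2\ip{g_{i+1}-g_i}{z_{i+1}-z_i}$. We also have
\[
z_{i+1}-z_i=\frac{z_0-z_{i+1}}{i+1}-g_i=\frac{z_0-z_i-(i+1)g_i}{i+2}.
\]
Use the first expression in the product with $g_{i+1}$ and the second in the product with $g_i$. After multiplication by $(i+1)(i+2)$, the inequality says that
\[
(i+1)\big(i\|g_i\|^2-2\ip{g_i}{z_0-z_i}\big)
\]
is nonincreasing in $i$. This quantity vanishes for $i=0$.
\end{proof}

The next proof uses a classical dilation argument for log-concave densities. Its first bound is familiar from simulated annealing~\cite{KV}.

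\begin{proof}[Proof of Lemma~\ref{Lem:center}]
Fix a point of $\Omega$. The function $U=\Gamma(\cdot,y_c)/\eps$ is convex and coercive, and its minimum is $0$. Let $Y$ be a random vector with density proportional to $\exp(-U)$. Convexity and a change of variables show that, for $x\in\R^d$, $0<t<1$, and measurable $F\ge0$,
\begin{equation}
\label{dilate}
\E\big[F((1-t)Y+tx)\exp(tU(Y))\big]\le(1-t)^{-d}\exp(tU(x))\,\E F(Y).
\end{equation}
Taking $F=1$ and a minimizer $x$ of $U$, we get $\E\exp(tU(Y))\le(1-t)^{-d}$. Letting $t\to0$ gives $\E U(Y)\le d$, and $t=1/2$ gives $\E U(Y)^2\lesssim1$. By Jensen's inequality, $\Gamma(x_c,y_c)\le d\eps$.

For $\eta\in\R^d$, let $m(\eta)=\E(\eta\cdot(Y-x_c))_+$. Since $\E Y=x_c$, we have $m(-\eta)=m(\eta)$. Apply~\eqref{dilate} with $F(z)=(\pm\eta\cdot(z-x_c))_+$ and $t=1/(d+1+U(x))$. The left side is at least $\pm t\eta\cdot(x-x_c)$, and $(1-t)^{-d}\exp(tU(x))\le\exp(2)<8$. Hence
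\begin{equation}
\label{pairing}
|\eta\cdot(x-x_c)|\le8\,(d+1+U(x))\,m(\eta).
\end{equation}
As $m(\eta)\le|\Sigma_c^{1/2}\eta|$, this proves the bound on $x-x_c$.

Finally, take $\eta=y-y_c$. Substituting $x=Y$ in~\eqref{pairing} and taking second moments gives $|\Sigma_c^{1/2}\eta|\lesssim m(\eta)$. By~\eqref{four}, $\eta\cdot(Y-x_c)\le\eps U(Y)+\Gamma(x_c,y)$. Therefore $m(\eta)\le d\eps+\Gamma(x_c,y)$.
\end{proof}

\end{document}
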